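# The smallest eigenvalue of a diagonally dominant M-tensor: a sharp perturbation bound and accurate computation at a cost independent of the entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest eigenvalue $\tau$ of a diagonally dominant $M$-tensor of order $m$ and dimension $n$, given by its row sums and its $N$ nonzero off-diagonal entries. We prove that the relative condition number of $\tau$ with respect to these data is at most $2n-1$ for every order, and that this bound is sharp. We then show that, in floating-point arithmetic without underflow or overflow, $\tau$ can be computed to relative accuracy $\varepsilon$ with mantissas of $O(\log((m+n+N)/\varepsilon))$ bits and a number of operations polynomial in $m,n,N$, and $\log(1/\varepsilon)$. Neither bound depends on the entries, and no symmetry or irreducibility is assumed. We also give a Newton–Noda iteration whose relative rounding error in $\tau$ after $k$ steps is $O(km^2n^4u)$, where $u$ is the unit roundoff, as long as this quantity is small. In exact arithmetic it converges globally and quadratically for weakly irreducible tensors.

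**Key words.** $M$-tensor, nonnegative tensor, Perron root, entrywise perturbation, high relative accuracy, GTH algorithm, Newton–Noda iteration

**AMS subject classifications.** 65F15, 65G50, 15A69

## 1. Introduction

Let $\mathcal A=(A_{i_1\dots i_m})$ be a real tensor of order $m\ge2$ and dimension $n\ge2$. An eigenpair $(\lambda,x)$, with $x\neq0$, satisfies
$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}A_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad 1\le i\le n.$$
If $\mathcal A\ge0$, the spectral radius $\rho(\mathcal A)$ is an eigenvalue [20], the Perron root. Ng, Qi, and Zhou [14] proposed a power method for it. In 2016, Liu, Guo, and Lin [11] combined Newton's method with Noda's iteration [15]. Their Newton–Noda iteration (NNI) preserves positivity and converges globally and quadratically for irreducible third order tensors. Higher orders are treated in [12].

In several applications the quantity of interest is the smallest real eigenvalue
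$$\tau(\mathcal M)=s-\rho(\mathcal A)$$
of $\mathcal M=s\mathcal I-\mathcal A$, where $\mathcal I$ is the unit tensor. It measures how far an $M$-tensor is from being singular [21], and it determines the analytic connectivity of a hypergraph [17]. Since $\tau$ may be far smaller than $s$, a Perron root correct to working precision need not give one correct digit of $\tau$.

**Definition 1.1.** *A tensor $\mathcal M$ is a diagonally dominant $M$-tensor if its off-diagonal entries are nonpositive and its row sums $v=\mathcal M\mathbf 1^{m-1}$ are nonnegative, where $\mathbf 1=(1,\dots,1)^T$. Its parameters are the row sums and the moduli of the off-diagonal entries.*

A diagonal scaling brings every nonsingular $M$-tensor to this form. For any $\mathcal A\ge0$ one can also take $s$ to be the largest row sum.

For matrices, O'Cinneide [16] explained the accuracy of the Grassmann–Taksar–Heyman (GTH) algorithm [8]. Alfa, Xue, and Ye proved that the parameters determine $\tau$ to high relative accuracy [3], and computed it by combining Noda's iteration with GTH elimination [2]. See [5, 10] for the wider theory, and [4, 13] for recent work on matrix square roots and multilinear PageRank.

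It is observed in [11] that GTH elimination solves the linear system of each NNI step accurately. We ask whether the *tensor eigenvalue itself* can be found with such accuracy. To our knowledge this has not been settled. The matrix theory rests on the entrywise stability of the inverse, and for tensors this stability deteriorates exponentially with $n$ (Example 2 below). The eigenvalue nevertheless behaves as well as it does for matrices.

**Theorem 1.2.** *Let $\mathcal M$ be a diagonally dominant $M$-tensor. Let $\widetilde{\mathcal M}$ be obtained by changing each parameter by a relative amount at most $\varepsilon<1/(2n)$. Then*
$$\bigl(1-(2n-1)\varepsilon\bigr)\,\tau(\mathcal M)\le\tau(\widetilde{\mathcal M})\le\frac{1-\varepsilon}{1-2n\varepsilon}\,\tau(\mathcal M).$$
*The first order constant $2n-1$ is best possible for every $m$ and $n$.*

**Theorem 1.3.** *Let $\mathcal M$ be a diagonally dominant $M$-tensor with $N$ nonzero off-diagonal entries, given by its parameters. Put $\nu=N+n(n-1)$ and let $0<\varepsilon\le1/4$. In the floating-point model of section 2, suppose that the unit roundoff satisfies $u\le c\,\varepsilon/(m^2n^6\nu^2)$, where $c>0$ is an absolute constant. Then Algorithm 5.1 returns $\widehat\tau$ with $|\widehat\tau-\tau(\mathcal M)|\le2\varepsilon\,\tau(\mathcal M)$ after*
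$$O\bigl(n^2\nu^3(n^3+m\nu)(mn+\log(1/\varepsilon))\log(1/u)\bigr)$$
*operations.*

Algorithm 5.1 computes only the eigenvalue and is designed for its worst-case bound. We also give a much simpler method, an accurate NNI with one GTH solve per step, which approximates the eigenvector as well. Its rounding error per step is polynomially bounded for all diagonally dominant $M$-tensors. Our entry-independent bound on its number of steps is polynomial for symmetric tensors and exponential in $n$ in general.

Section 2 contains notation and motivating examples. We prove Theorem 1.2 in section 3, analyze the accurate NNI in section 4, and prove Theorem 1.3 in section 5. Section 6 contains some closing remarks.

## 2. Preliminaries, notation, and motivation

Throughout, $\mathcal M$ is a diagonally dominant $M$-tensor, $\tau=\tau(\mathcal M)$, and $p=m-1$. Constants in $O(\cdot)$ are absolute, and $c$ denotes a sufficiently small positive absolute constant. Inequalities and functions act entrywise on vectors, and $\operatorname{osc}z=\max z-\min z$.

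Let $E$ be the set of positions $e=(i_1,\dots,i_m)$ of the nonzero off-diagonal entries $-a_e$, and let $E_i$ consist of those with $i_1=i$. For $z\in\mathbb R^n$ put
$$\partial_ez=\frac{z_{i_2}+\dots+z_{i_m}}p-z_{i_1}.$$
For $x>0$ and $z=p\log x$, the Collatz–Wielandt ratios are
$$r_i(z):=\frac{(\mathcal Mx^{p})_i}{x_i^p}=v_i+\sum_{e\in E_i}a_e\bigl(1-\exp(\partial_ez)\bigr).\tag{2.1}$$
Each $r_i$ is concave, is unchanged when a constant is added to $z$, and is nonincreasing in $z_j$ for $j\ne i$.

We associate with $\mathcal M$ the diagonally dominant $M$-matrix $L$ given by
$$(Lw)_i=v_iw_i-\sum_{e\in E_i}a_e\,\partial_ew .$$
The tensor is *weakly irreducible* if $L$ is irreducible.

**Theorem 2.1** (see [6, 7]). *We have $\tau=\sup_z\min_ir_i(z)$. If $\mathcal M$ is weakly irreducible, there is a vector $z_*$, unique up to an additive constant, with $r(z_*)=\tau\mathbf 1$.*

We have $r(0)=v$, and $r_i(z)\le v_i$ when $z_i=\min z$. Hence $0\le\tau\le\max v$. If $L$ is singular, there is a nonempty index set $S$ on which $v=0$ and whose rows involve only indices in $S$. Minimizing $z$ over $S$ then shows that $\tau=0$.

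The set $\mathcal Z=\{z:r(z)\ge0\}$ is convex and contains $0$, and the supremum in Theorem 2.1 may be restricted to it. For $z\in\mathcal Z$, the *scaled tensor* $\mathcal M^z$ has parameters $a_e\exp(\partial_ez)$ and $r_i(z)$. Its ratios are $r(z+\cdot)$, so $\tau(\mathcal M^z)=\tau$.

For $w>0$, let $d_e(w)\ge0$ be the arithmetic mean of $w_{i_2},\dots,w_{i_m}$ minus their geometric mean. Then
$$r_i(\log w)=\frac{(Lw)_i+\sum_{e\in E_i}a_ed_e(w)}{w_i}\ge\frac{(Lw)_i}{w_i}.\tag{2.2}$$
We use two standard inequalities. For numbers in $[\alpha,\beta]\subset[0,\infty)$ (see [19]),
$$\text{arithmetic mean}-\text{geometric mean}\le(\sqrt\beta-\sqrt\alpha)^2.\tag{2.3}$$
For $a,b>0$ and real $y$, the function $D(b,a)=b\log(b/a)-b+a\ge0$ satisfies
$$a(1-\exp y)\le D(b,a)-by.\tag{2.4}$$

**The arithmetic.** The four basic operations have relative error at most $u$, comparisons are exact, and there is no underflow or overflow. The parameters are floating-point numbers. An evaluation of a $p$th root, a logarithm, or $D$ has relative error $O(u)$ and counts as one operation. For $D$ this accuracy is obtained from the power series in $(b-a)/a$ when $|b-a|<a/2$, and from the definition otherwise. Long sums are formed pairwise.

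**Theorem 2.2** (see [2, 3, 16]). *Let $L$ be a nonsingular diagonally dominant $M$-matrix, and let $G=L^{-1}$.*

(i) *We have $0\le G_{ij}\le G_{jj}$. Relative changes of size $\varepsilon\le c/n$ in the parameters cause relative changes $O(n\varepsilon)$ in the entries of $G$.*

(ii) *If $n^3u\le c$, GTH elimination computes $G$, or $Gb$ for $b\ge0$, in $O(n^3)$ operations with entrywise relative error $O(n^3u)$.*

(iii) *The same perturbation and error bounds hold for the stationary distribution $\mu$ of an irreducible Markov generator given by its rates. If the rates out of one state are multiplied by factors between $1$ and $1+x$, each $\mu_j$ is multiplied by a factor between $(1+x)^{-1}$ and $1+x$.*

Singularity of $L$ depends only on the zero pattern of the parameters, so it is detected exactly. We fix
$$\omega=c_0mn^3u,$$
where $c_0\ge10$ is an absolute constant large enough that $\omega$ bounds the errors in (ii) and (iii), including the effect of assembling the matrix from tensor data.

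### 2.1. Motivation

The first example shows that storing an approximate eigenvector is not enough.

**Example 1.** Let $(\mathcal Mx^2)_1=K(x_1^2-x_1x_2)$ and $(\mathcal Mx^2)_2=x_2^2+K(x_2^2-x_1x_2)$. With $t=x_2/x_1$, the ratios are $K(1-t)$ and $1-K(1-t)/t$. Hence $\tau\to1/2$ as $K\to\infty$. Positive binary floating-point numbers satisfy $t\ge1$ or $t\le1-u$. For $K\ge1/u$, no floating-point vector therefore gives a positive lower bound for $\tau$, even if its ratios are evaluated exactly.

The second shows that the matrix argument through the inverse cannot give Theorem 1.2.

**Example 2.** Let $(\mathcal Mx^2)_1=x_1^2$ and $(\mathcal Mx^2)_i=\alpha x_i^2+(x_i^2-x_{i-1}x_n)$ for $2\le i\le n$. The positive solution of $\mathcal Mx^2=(1,0,\dots,0)^T$ satisfies $x_{i-1}/x_n=(1+\alpha)(x_i/x_n)^2$. Thus $x_n=(1+\alpha)^{1-2^{n-1}}$. At $\alpha=1$, its relative condition number with respect to the row sum $\alpha$ is $(2^{n-1}-1)/2$.

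There is a third obstacle. Formula (2.2) writes the new ratios as sums of nonnegative terms when $Lw\ge0$. However, rounding $w$ can change $a_ed_e(w)/w_i$ by about $a_eu^2$, which may be much larger than $\tau$. This term is absent for matrices.

## 3. Capacities and perturbation bounds

Borrowing a term from potential theory, we define the *capacity* of the index $i$ by
$$C_i=\sup_{z\in\mathcal Z}r_i(z).$$
It is finite by (2.1) and is unchanged by scaling. The next lemma shows that it controls all the cancellation in row $i$.

**Lemma 3.1.** *For every $z\in\mathcal Z$,*
$$v_i+\sum_{e\in E_i}a_e\,|1-\exp(\partial_ez)|\le2C_i-r_i(z).$$

*Proof.* Let $z'=\min(z,z_i\mathbf 1)$. If $z'_j=z_j$, monotonicity gives $r_j(z')\ge r_j(z)$. Otherwise it gives $r_j(z')\ge r_j(z_i\mathbf 1)=v_j$. Hence $z'\in\mathcal Z$. For $e\in E_i$ we have $\partial_ez'\le\min(\partial_ez,0)$, so
$$C_i\ge r_i(z')\ge v_i+\sum_{e\in E_i}a_e\bigl(1-\exp(\partial_ez)\bigr)_+ .$$
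The result follows from $|y|=2y_+-y$. ∎

A capacity can be much larger than $\tau$. Concavity nevertheless lets us create a margin $\theta C_i$ in every row at once, while giving up only $n\theta\tau$.

*Proof of Theorem 1.2.* Let $\delta>0$. Choose $z^0,z^1,\dots,z^n\in\mathcal Z$ with $\min r(z^0)\ge\tau-\delta$ and $r_i(z^i)\ge C_i-\delta$. For $\varepsilon\le1/(2n-1)$ put
$$\theta=\frac{2\varepsilon}{1+\varepsilon}\le\frac1n,\qquad z=(1-n\theta)z^0+\theta\sum_{j=1}^nz^j\in\mathcal Z .$$
By concavity, $r_i(z)\ge(1-n\theta)\tau+\theta C_i-\delta$. By Lemma 3.1, the ratios of $\widetilde{\mathcal M}$ satisfy
$$\widetilde r_i(z)\ge(1+\varepsilon)r_i(z)-2\varepsilon C_i\ge\bigl(1-(2n-1)\varepsilon\bigr)\tau-(1+\varepsilon)\delta .$$
Letting $\delta\to0$ proves the lower bound. For the upper bound, exchange the two tensors and replace $\varepsilon$ by $\varepsilon/(1-\varepsilon)<1/(2n-1)$.

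For sharpness, use only positions $(i,j,\dots,j)$. Then equality holds in (2.2), and $\tau$ is the smallest eigenvalue of $L$. Give these positions the weight $f$ for $j=i+1$ and $g$ for $j=i-1$, and let $v=(0,\dots,0,f)^T$. Then $\det L=f^n$, and $n-1$ eigenvalues tend to $g$ as $f\to0$. Hence $\tau\sim f^n/g^{n-1}$. Replacing $(f,g)$ by $((1-\varepsilon)f,(1+\varepsilon)g)$ multiplies $\tau$, in the limit, by $(1-\varepsilon)^n/(1+\varepsilon)^{n-1}$. ∎

Rounding errors require a larger class of perturbations. We call a diagonally dominant $M$-tensor $\widetilde{\mathcal M}$ *$\eta$-close* to $\mathcal M$ if it has the same set $E$ and
$$|\widetilde a_e-a_e|\le\eta a_e,\qquad|\widetilde v_i-v_i|\le\eta C_i .$$
In particular, a zero row sum may become positive.

**Theorem 3.2.** *If $\widetilde{\mathcal M}$ is $\eta$-close to $\mathcal M$ and $16n\eta\le1$, then $|\widetilde\tau-\tau|\le8n\eta\,\tau$ and $|\widetilde C_i-C_i|\le8n\eta\,C_i$.*

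*Proof.* Lemma 3.1 gives $\widetilde r_i\ge r_i-3\eta C_i$ on $\mathcal Z$. Choose $z^j\in\mathcal Z$ with $r_j(z^j)\ge\frac34C_j$. For any $z^0\in\mathcal Z$, concavity gives
$$\widetilde r\Bigl((1-4n\eta)z^0+4\eta\sum_jz^j\Bigr)\ge(1-4n\eta)\,r(z^0)\ge0 .$$
Thus $\widetilde\tau\ge(1-4n\eta)\tau$ and $\widetilde C_i\ge(1-4n\eta)C_i$. This step needs only $4n\eta\le1$.

It follows that $\mathcal M$ is $(4\eta/3)$-close to $\widetilde{\mathcal M}$. Apply the same step with the tensors exchanged, and use $(1-16n\eta/3)^{-1}\le1+8n\eta$. ∎

## 4. An accurate NNI and its convergence

### 4.1. The iteration

As in [2], we update the parameters of the shifted problem and never form its diagonal. The stored tensor $\mathcal M_k$ represents $\mathcal M-\sigma_k\mathcal I$, scaled so that the current vector becomes $\mathbf 1$.

**Algorithm 4.1 (accurate NNI).** Set $\mathcal M_0=\mathcal M$, $\sigma_0=0$, and $x^{(0)}=\mathbf 1$. For $k=0,1,\dots$, with $a$, $v$, and $L$ belonging to $\mathcal M_k$:

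1. Stop if $L$ is singular or $\max v\le\mathsf{tol}\cdot\sigma_k$.
2. Solve $Lw=\mathbf 1$ by GTH elimination. Put $y_i=w_i^{1/p}$ and $x_i^{(k+1)}=x_i^{(k)}y_i$.
3. For each $e\in E$, put $\gamma_e=y_{i_2}\cdots y_{i_m}$ and
$$d_e=\begin{cases}0&\text{if }\max_{l\ge2}w_{i_l}\le(1+4\omega)\min_{l\ge2}w_{i_l},\\[2pt] \frac1p\sum_{l=2}^mD(\gamma_e,w_{i_l})&\text{otherwise.}\end{cases}$$
4. Put $q_i=(1+\sum_{e\in E_i}a_ed_e)/w_i$, $\delta_k=\min q$, and $\sigma_{k+1}=\sigma_k+\delta_k$.
5. Let $\mathcal M_{k+1}$ have parameters $a_e\gamma_e/w_{i_1}$ and $q_i-\delta_k$.

An iteration costs $O(n^3+mN)$ operations. In exact arithmetic ($\omega=0$), step 3 gives $d_e=d_e(w)$ because the logarithms sum to zero. Then $q=r(\log w)$ by (2.2).

Up to scaling, step 2 solves the linear system of [11]. For $m=3$, the next vector is the entrywise geometric mean of the two vectors that are combined linearly in [11]. The threshold in step 3 removes the third obstacle of section 2.1.

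### 4.2. Rounding errors

From now on $\mathcal M_k$, $\delta_k$, and $\sigma_k$ denote computed quantities, and $\tau_k=\tau(\mathcal M_k)$.

**Lemma 4.1.** *Suppose $m\omega\le c$, and let $w$ be the exact solution of the system in step 2. Then $\delta_k\ge1/(2\max w)$, and $\mathcal M_{k+1}+\delta_k\mathcal I$ is $\eta$-close to $\mathcal M_k^{\log w}$, where $\eta=O(m^2n^3u)$.*

*Proof.* In this proof, ratios and capacities refer to $\mathcal M_k$, and hats mark computed values. The first assertion follows from $\widehat d_e\ge0$. The new row sums are nonnegative. The numbers $\widehat\gamma_e$ and the new off-diagonal parameters have relative error $O(\omega)$.

Fix $e\in E_i$, and let $w_+$ and $w_-$ be the largest and smallest of $w_{i_2},\dots,w_{i_m}$. We claim that
$$|\widehat d_e-d_e(w)|=O(\omega)(w_+-w_-).\tag{4.1}$$

If the first branch of step 3 is taken, then $w_+-w_-=O(\omega)w_-$. By (2.3), $d_e(w)\le(w_+-w_-)^2/(4w_-)$, which gives (4.1).

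In the second branch $w_+\ge(1+\omega)w_-$, so $\omega w_+\le2(w_+-w_-)$. The derivatives of $D(b,a)$ with respect to $\log b$ and $\log a$ are $b\log(b/a)$ and $a-b$. The errors in the arguments therefore change $D(\gamma_e,w_{i_l})$ by at most
$$O(\omega)\bigl(\gamma_e|\log(w_{i_l}/\gamma_e)|+|w_{i_l}-\gamma_e|+\omega w_+\bigr).$$
The logarithms sum to zero over $l$, and $\gamma_e\log(w_{i_l}/\gamma_e)\le w_{i_l}-\gamma_e$. Hence the first term in parentheses has mean at most $2(w_+-w_-)$. The remaining rounding errors are of relative size $O(mu)$, and $d_e(w)\le w_+-w_-$. This proves (4.1).

Since $w_+-w_-\le\sum_{l\ge2}|w_{i_l}-w_i|$, we obtain
$$\sum_{e\in E_i}a_e|\widehat d_e-d_e(w)|=O(m\omega)\sum_{j\ne i}|L_{ij}|\,|w_j-w_i|.\tag{4.2}$$
Put $w'=\min(w,w_i\mathbf 1)$. As in Lemma 3.1, $Lw'\ge0$, and then (2.2) gives $(Lw')_i\le C_iw_i$. Consequently
$$v_iw_i+\sum_{j\ne i}|L_{ij}|\,|w_j-w_i|=2(Lw')_i-(Lw)_i\le2C_iw_i .$$
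Together with (4.2) and $r_i(\log w)\le C_i$, this yields $|\widehat q_i-r_i(\log w)|=O(m\omega)C_i$. The subtraction in step 5 adds an error at most $u\widehat q_i$. ∎

We fix $\eta$ to be a sufficiently large absolute multiple of $m\omega$, and put $\chi=8n\eta=O(m^2n^4u)$.

**Theorem 4.2.** *If $k\ge1$ and $k\chi\le c$, then*
$$|\sigma_k+\tau_k-\tau|=O(k\chi)\,\tau .$$
*If Algorithm 4.1 stops at this step, $\sigma_k$ has relative error $O(\mathsf{tol}+k\chi)$.*

*Proof.* Lemma 4.1 and Theorem 3.2 give
$$|\delta_j+\tau_{j+1}-\tau_j|\le\chi\tau_j.\tag{4.3}$$
Thus $\tau_j\le(1+\chi)^j\tau\le2\tau$ for $j\le k$. Let $s_k=\sum_{j<k}\delta_j$ be the exact sum of the shifts. Then
$$|s_k+\tau_k-\tau|\le\chi\sum_{j<k}\tau_j\le2k\chi\tau,\tag{4.4}$$
and $\sigma_k=s_k(1+O(ku))$. On termination, either $\tau_k=0$ or $\tau_k\le\max v=O(\mathsf{tol})\sigma_k$. ∎

### 4.3. Global convergence

We first compare the size of the shift with $\tau$.

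**Lemma 4.3.** *Let $L$ be nonsingular and $Lw=\mathbf 1$.*

(i) *We have $\tau\max w\le(2p)^n$.*

(ii) *If $\pi_{i_1}a_e$ is invariant under permutations of $e$ for some vector $\pi>0$, then $\tau\max w\le2pn$.*

*Proof.* (i) Put $y=\mathbf 1-w/\max w$. Then $\min y=0$ and
$$v_i(1-y_i)+\sum_{e\in E_i}a_e\partial_ey=1/\max w .$$
One of the $n$ intervals $(\theta/(2p),\theta]$, with $\theta=(2p)^{-l}$ and $0\le l<n$, contains no entry of $y$. For this $\theta$ put $K=2p/\theta\le(2p)^n$ and $S=\{j:y_j\le1/K\}$.

Given $z$, let $i$ minimize $z_i+Ky_i$ over $S$. If $e\in E_i$ has an index outside $S$, then $K\partial_ey\ge1$. Otherwise $K\partial_ey\ge-\partial_ez$. In both cases $K\partial_ey\ge1-\exp(\partial_ez)$. Also $K(1-y_i)\ge1$. Hence $r_i(z)\le K/\max w$.

(ii) Let $f\ge0$ be an eigenvector of $L$ for $\lambda=1/\rho(L^{-1})$. Let $\bar f_e$ and $o_e$ be the mean and the oscillation of $f_{i_1},\dots,f_{i_m}$. The numbers $\partial_{e'}z$ sum to zero over the $m$ cyclic shifts $e'$ of $e$. Averaging over these shifts, and using the inequality of the means and (2.3), we get
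$$\sum_i\pi_if_i^2r_i(z)\le\sum_i\pi_iv_if_i^2+\sum_e\pi_{i_1}a_eo_e^2 .$$
The same averaging gives
$$\lambda\sum_i\pi_if_i^2=\sum_i\pi_iv_if_i^2+\frac1p\sum_e\pi_{i_1}a_e\sum_{l=1}^m(f_{i_l}-\bar f_e)^2 .$$
The innermost sum is at least $o_e^2/2$, so $\tau\le2p\lambda$. Finally, $\max w\le\sum_j(L^{-1})_{jj}\le n/\lambda$. ∎

**Theorem 4.4.** *Let $\Gamma=4pn$ if $\mathcal M$ is symmetric, and $\Gamma=(2p)^n$ otherwise. If $(k+\Gamma)\chi\le c$, the computed iterates satisfy*
$$|\sigma_k-\tau|\le\Bigl[\bigl(1-\tfrac1{4\Gamma}\bigr)^k+O(\Gamma\chi+ku)\Bigr]\tau .$$

*Proof.* We claim that $\tau_j\max w\le\Gamma$ at each step $j<k$. In general this is Lemma 4.3(i).

In the symmetric case, the off-diagonal parameters of $\mathcal M_j$ agree to relative error $O(j\eta)$ with $a_ex_{i_2}\cdots x_{i_m}/x_{i_1}^p$ for some $x>0$. The latter satisfy the hypothesis of Lemma 4.3(ii) with $\pi_i=x_i^m$. Apply that result with the row sums of $\mathcal M_j$, and return to $\mathcal M_j$ by Theorems 1.2 and 2.2(i). This proves the claim.

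Now $\delta_j\ge\tau_j/(2\Gamma)$, so (4.3) gives $\tau_{j+1}\le(1-1/(4\Gamma))\tau_j$. Insert this into the first inequality of (4.4). ∎

The analytic connectivity of a uniform hypergraph is the least value of $\tau$ over the subtensors of its Laplacian obtained by deleting one vertex [17]. These subtensors are symmetric, and their row sums are sums of edge weights. Theorem 4.4 therefore applies with polynomial constants, whatever the weights.

### 4.4. Quadratic convergence and the eigenvector

Let $\mathcal M$ be weakly irreducible. The formula
$$(Q_*\phi)_i=\sum_{e\in E_i}a_e\exp(\partial_ez_*)\,\partial_e\phi$$
defines an irreducible Markov generator. Let $T$ be its largest mean hitting time. The number $\tau T$ plays the role of a reciprocal relative gap.

**Theorem 4.5.** *Let $\mathcal M$ be weakly irreducible.*

(i) *If $k^2\chi\le c$, then $\operatorname{osc}(p\log x^{(k)}-z_*)\le T\tau_k+O(k^2\chi)(1+\tau T)$.*

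(ii) *In exact arithmetic, $\tau_k=\tau-\sigma_k$ and $\tau_{k+1}\le T\tau_k^2/(1+T\tau_k)$ at every step. Thus convergence is global and quadratic.*

*Proof.* (i) Let $z^{(j)}$ be the sum of the vectors $\log w$ of Lemma 4.1 over the first $j$ steps. We compare $\mathcal M_j+s_j\mathcal I$ with the tensor having off-diagonal parameters $a_e\exp(\partial_ez^{(j)})$ and row sums $r(z^{(j)})$. The off-diagonal parameters differ by a relative amount $O(j\eta)$.

Capacities increase under a nonnegative shift. By Lemma 4.1, $\mathcal M_{j+1}+s_{j+1}\mathcal I$ is therefore $\eta$-close to a scaling of $\mathcal M_j+s_j\mathcal I$. Theorem 3.2 gives
$$C_i(\mathcal M_j)\le C_i(\mathcal M_j+s_j\mathcal I)\le(1+\chi)^jC_i\le2C_i.$$

By Lemma 3.1 applied to $\mathcal M_j$, scaling both tensors by $\log w$ changes the difference of their $i$th row sums by $O(j\eta)C_i$. Rounding adds $O(\eta)C_i$. Summing over $j$, we find
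$$r_i(z^{(k)})\ge s_k-O(k^2\eta)C_i .$$

Concavity gives $r(z)\le\tau\mathbf 1-Q_*(z-z_*)$ for all $z$. With $\phi=z^{(k)}-z_*$, it follows from (4.4) that
$$(Q_*\phi)_l\le\tau_k+2k\chi\tau+O(k^2\eta)C_l .$$
If $\mu$ is the stationary distribution of $Q_*$, the same concavity inequality gives $\mu^Tr(z)\le\tau$. Hence $\mu_lC_l\le\tau$.

Let $t_l$ be the mean time that the chain started at $i$ spends at $l$ before reaching $j$. The standard occupation identities [1, Chapter 2] give
$$\phi_j-\phi_i=\sum_lt_l(Q_*\phi)_l,\qquad\sum_lt_l\le T,\qquad t_l\le2T\mu_l .$$
Thus $\operatorname{osc}\phi\le T\tau_k+O(k^2\chi)\tau T$. Finally, $p\log x^{(k)}=z^{(k)}+O(k\eta)$.

(ii) Now $\chi=0$, so $\tau_k=\tau-\sigma_k$. By (i), there is $\zeta$ with entries in $[0,T\tau_k]$ at which all ratios of $\mathcal M_k$ equal $\tau_k$. Since $1-\exp y\le-y$, we have $L(\mathbf 1+\zeta)\ge\tau_k\mathbf 1$. Hence $\max w\le(1+T\tau_k)/\tau_k$. The result follows from $\tau_{k+1}=\tau_k-\delta_k$ and $\delta_k\ge1/\max w$. ∎

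## 5. Polynomial cost for all diagonally dominant M-tensors

We now remove the exponential constant of Theorem 4.4 by a different method, which approaches $\tau$ from above. It uses the connection between Perron roots, entropy, and controlled Markov chains, developed for tensors by Friedland and Gaubert [6].

If $L$ is singular we return $0$. Assume therefore that $G=L^{-1}$ exists, and put $c_i=1/G_{ii}$. From $Gv=\mathbf 1$, and from (2.2) with $w=G\mathbf 1$, we have
$$v_i\le c_i,\qquad\tau\ge\frac1{\max G\mathbf 1}\ge\frac{\min_ic_i}{n}>0.\tag{5.1}$$

### 5.1. An objective without cancellation

Let $W$ be a power of two between $4n^2(2p)^{n+1}/\varepsilon$ and four times this number. Put $H=\log(\nu W)$, so that $H=O(mn+\log(1/\varepsilon))$.

**Lemma 5.1.** *There is a vector $z$ with $\operatorname{osc}z\le W$ and $r(z)\ge(1-\varepsilon)\tau\mathbf 1$.*

*Proof.* Put $\theta=\varepsilon/(2n)$ and $\ell=\log(1+2/\theta)\le4n/\varepsilon$. The convex combination in the proof of Theorem 1.2, with this $\theta$ and $\delta=\varepsilon\tau/2$, gives $\bar z\in\mathcal Z$ with $r_i(\bar z)\ge(1-\varepsilon)\tau+\theta C_i$. Consider the linear inequalities
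$$\partial_ez\le\max(\partial_e\bar z,-\ell),\qquad e\in E.\tag{5.2}$$
By Lemma 3.1, the sum of the $a_e$ with $e\in E_i$ and $\partial_e\bar z<-\ell$ is at most $2C_i/(1-\exp(-\ell))$. Every solution of (5.2) therefore satisfies
$$r_i(z)\ge r_i(\bar z)-\frac{2C_i}{\exp\ell-1}\ge(1-\varepsilon)\tau .$$

Multiplied by $p$, system (5.2) becomes a feasible system $Az\le b$ with $b\ge-p\ell\mathbf 1$. The rows of $A$ are integral and have $1$-norm at most $2p$. Hence the entries of the inverse of any nonsingular submatrix are at most $\kappa=(2p)^n$ in modulus.

The sensitivity theorem of Cook, Gerards, Schrijver, and Tardos [18, Theorem 10.5] then says that each solution of $Az\le b'$ lies within $n\kappa\|b-b'\|_\infty$ of a solution of $Az\le b$, in the maximum norm. Take $b'=\max(b,0)$ and the solution $0$. We obtain a solution of (5.2) with $\operatorname{osc}z\le2n\kappa p\ell\le W$. ∎

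Enlarge $E_i$ to $E_i^+$ by adding an *auxiliary* element $e$ for each $j\ne i$, with $\partial_ez=z_j-z_i$. The union $E^+$ has $\nu$ elements. For a positive vector $b=(b_e)_{e\in E^+}$, the generator
$$(Q_b\phi)_i=\sum_{e\in E_i^+}b_e\,\partial_e\phi$$
is irreducible. Let $\mu=\mu(b)$ be its stationary distribution. Put $f_e(y)=D(y,a_e)$ for $e\in E$ and $f_e(y)=Wy$ for auxiliary $e$, and define
$$h_i=v_i+\sum_{e\in E_i^+}f_e(b_e),\qquad J(b)=\mu^Th .$$
All terms are nonnegative. By Theorem 2.2, $\mu$ and $J(b)$ can be computed with relative error $O(\omega)$ in $O(n^3+m\nu)$ operations.

If $\operatorname{osc}z\le W$, then (2.4) gives $r(z)\le h-Q_bz$. Multiplying by $\mu^T$, and then using Lemma 5.1, we obtain
$$\mu^Tr(z)\le J(b)\quad\text{if }\operatorname{osc}z\le W,\qquad\text{and}\qquad J(b)\ge(1-\varepsilon)\tau.\tag{5.3}$$

### 5.2. The algorithm and its starting point

We reduce $J$ by a coordinate search with a logarithmic barrier. Put $P=8n\nu$ and
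$$B(b)=-\sum_{e\in E^+}\log b_e-8\nu\sum_i\log\mu_i(b),\qquad\Phi_t(b)=\frac{J(b)}t+B(b).$$
Let $\beta$ be the largest power of two not exceeding $1/(20P)$. A *trial* changes a single coordinate $b_e$ in one of two ways:

- to the computed value of $b_e(1\pm\beta2^{-l})$, where $l\ge1$ and $\beta2^{-l}\ge100u$;
- to $a_e$, if $e\in E$ and the computed value of $|a_e-b_e|$ is at most $\beta b_e/2$.

Write the new coordinate as $(1+x)b_e$. Then $|x|\le\beta$. Moreover, for each $y$ with $400u\le|y|\le\beta$, some trial has $x/y\in[1/4,1]$.

**Algorithm 5.1.**

1. Compute the $c_i$. For auxiliary $e\in E_i^+$ put $b_e=c_i$. For $e\in E_i$ put $b_e=\max(a_e,c_i/\ell_e)$, where $\ell_e=1+\log(1+c_i/a_e)$. Put $t=J(b)$.
2. For each trial $b'$, evaluate
$$\Phi_t(b')-\Phi_t(b)=\frac{J(b')-J(b)}t-\log\frac{b_e'}{b_e}-8\nu\sum_j\log\frac{\mu_j(b')}{\mu_j(b)} .$$
If some computed value is at most $-\beta/8$, replace $b$ by that trial and repeat this step.
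3. If $Pt\le\varepsilon J(b)$, return $J(b)$. Otherwise halve $t$ and go to step 2.

The algorithm always evaluates $J$ from the original parameters, so rounding errors do not accumulate. Let $b^0$ be the computed starting vector, and put $J^0=J(b^0)$. The next lemma is the reason why the cost does not depend on the entries.

**Lemma 5.2.** *Suppose $\omega\le c$, and put $R=480n\nu^2W$. Then $J^0\le24n^2\nu^2W\tau$, and for every $b>0$,*
$$B(b)\ge B(b^0)-P\log\bigl(RJ(b)/J^0\bigr).$$

*Proof.* The computed values of $c_i$ and $c_i/\ell_e$ are within a factor $2$ of the true ones. Put $\mu^0=\mu(b^0)$ and $\Lambda=\sum_i\mu_i^0c_i$.

For $e\in E_i$, either $b_e^0=a_e$ or $a_e<b_e^0\le2c_i/\ell_e$. In both cases $D(b_e^0,a_e)\le b_e^0\log(b_e^0/a_e)\le2c_i$. With (5.1), this gives
$$J^0\le3\nu W\Lambda.\tag{5.4}$$

Next we bound $\mu^0$ from below. We have $Q_{b^0}=-L+\operatorname{diag}(v)+X$, where $X_{ij}\ge c_i/2$ for $j\ne i$ and $X_{ii}\ge-2\nu c_i$. Stationarity gives
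$$(\mu^0)^T\bigl(L+3\nu\operatorname{diag}(c_i)\bigr)\ge\tfrac12\Lambda\mathbf 1^T .$$
Let $G'$ be the inverse of the matrix in parentheses. Then $\mu_j^0\ge\Lambda G'_{jj}/2$. By the resolvent identity and Theorem 2.2(i),
$$G_{jj}=G'_{jj}+3\nu\sum_lG_{jl}c_lG'_{lj}\le(1+3n\nu)G'_{jj}.$$
Therefore
$$\mu_j^0c_j\ge\frac{\Lambda}{8n\nu}\quad\text{for all }j.\tag{5.5}$$
By (5.1), $\Lambda\le8n^2\nu\tau$. The bound on $J^0$ now follows from (5.4).

Now let $b$ be arbitrary, and write $J=J(b)$. Fix $i$ and put $w_j=(1+c_iG_{ji})/2\in[1/2,1]$. Then $Lw\ge0$ and $(Lw)_i\ge c_i/2$. By (2.2) and (5.3),
$$\mu_ic_i\le2J.\tag{5.6}$$
For $e\in E_i$, inequality (2.4) with $y=\ell_e$ gives $b_e\ell_e\le D(b_e,a_e)+3(a_e+c_i)$. Hence
$$\mu_ib_e\le\frac{J}{c_i}\cdot\frac{7c_i+6a_e}{\ell_e}\le\frac{20Jb_e^0}{c_i}.$$
The final bound also holds for auxiliary $e$, since then $\mu_ib_e\le J/W$.

By (5.4)–(5.6), all the ratios $\mu_i/\mu_i^0$ and $\mu_ib_e/(\mu_i^0b_e^0)$, $e\in E_i^+$, are at most $RJ/J^0$. It remains to observe that
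$$-B(b)=\sum_i\sum_{e\in E_i^+}\log(\mu_ib_e)+\sum_i(8\nu-|E_i^+|)\log\mu_i ,$$
where the coefficients are nonnegative and sum to $P$. ∎

### 5.3. Convergence analysis

We show that an unsuccessful search yields a global lower bound for $\tau$.

**Lemma 5.3.** *Suppose $(J(b)/t+P)u\le c$. If no trial decreases $\Phi_t$ by $3\beta/16$ or more, then $\tau\ge J(b)-Pt$.*

*Proof.* Write $J=J(b)$. The Poisson equation
$$h_i+(Q_b\phi)_i=J-Pt+\frac{8\nu t}{\mu_i},\qquad1\le i\le n,\tag{5.7}$$
has a solution $\phi$, because both sides have $\mu$-mean $J$. This vector is used only in the proof. For $e\in E_i^+$ put
$$\Delta=\partial_e\phi,\qquad\psi(y)=f_e(y)+y\Delta,\qquad s=\psi'(b_e),\qquad F=\frac{\mu_ib_e}t,$$
and define
$$g_e=\begin{cases}F\,(s-1+\exp(-s)),&e\in E,\\ Fs,&e\text{ auxiliary.}\end{cases}$$

For $e\in E$ we have $s=\log(b_e/a_e)+\Delta$, and so $\psi(b_e)=a_e(1-\exp(-\Delta))+tg_e/\mu_i$. For auxiliary $e$ we have $\psi(b_e)=tg_e/\mu_i$. Thus (5.7) becomes
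$$r_i(-\phi)=J-Pt+\frac t{\mu_i}\Bigl(8\nu-\sum_{e\in E_i^+}g_e\Bigr).$$
By Theorem 2.1, it suffices to prove that every $g_e\le8$.

Let $b'$ be obtained by replacing $b_e$ with $(1+x)b_e$. Put $\mu'=\mu(b')$, $\kappa_j=\mu_j'/\mu_j$, and
$$V(x)=\frac{\psi((1+x)b_e)-\psi(b_e)}{b_e}.$$
Averaging (5.7) with respect to $\mu'$ gives the usual comparison identity of policy iteration [9]:
$$J(b')-J=t\kappa_iFV(x)+8\nu t\sum_j(\kappa_j-1).$$
For $|x|\le\beta$, Theorem 2.2(iii) gives $|\log\kappa_j|\le2|x|$. Hence $\kappa_i\ge1/2$ and $\kappa_j-1-\log\kappa_j\le4x^2$. Since $-\log(1+x)\le-x+x^2$ and $(4P+1)\beta\le1/4$, we obtain
$$\Phi_t(b')-\Phi_t(b)\le\kappa_iFV(x)-x+\tfrac14|x|.\tag{5.8}$$
For auxiliary $e$, $V(x)=xs$. For $e\in E$, $V(x)=xs+D(1+x,1)\le xs+x^2$.

We also need a bound on $\Delta$. Take $x=1/2$, so that all $\kappa_j\in[2/3,3/2]$. Stationarity of $\mu'$ gives $\frac12\mu_i'b_e\Delta=-(\mu')^TQ_b\phi$. By (5.7), $\mu^T|Q_b\phi|\le2(J+Pt)$. Therefore
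$$F|\Delta|\le9(J/t+P).\tag{5.9}$$

Suppose now that $g_e>8$. In each of the following cases we find a trial for which the right side of (5.8) is at most $-3\beta/16$, a contradiction.

*Case 1: $e$ is auxiliary, or $s\ge2\beta$.* Here $Fs>8$. Choose a trial with $x\in[-\beta,-\beta/4]$. Then $V(x)\le-|x|s/2$, and (5.8) is at most $-2|x|+\frac54|x|\le-3\beta/16$.

*Case 2: $e\in E$ and $s\le-2\beta$.* Choose $x\in[\beta/4,\beta]$. Then $V(x)\le0$, and (5.8) is at most $-3x/4\le-3\beta/16$.

*Case 3: $e\in E$ and $800u\le|s|<2\beta$.* Here $Fs^2\ge g_e>8$. Choose $x=-\theta s$ with $\theta\in[1/8,1/2]$. Then $V(x)\le-s^2/10$, and (5.8) is at most $-\frac25+\frac54\beta\le-3\beta/16$.

*Case 4: $e\in E$ and $|s|<800u$.* Again $Fs^2>8$. By (5.9) and the hypothesis on $u$,
$$\frac{|\Delta|}{|s|}=\frac{F|\Delta|\,|s|}{Fs^2}\le900(J/t+P)u\le\frac1{100}.$$
Thus $y=\log(b_e/a_e)$ differs from $s$ by at most $|s|/100$. In particular $y=O(u)$, so $b_e'=a_e$ is a trial, with $x=\exp(-y)-1$. For this trial,
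$$V(x)=-(y-1+\exp(-y))+x\Delta\le-s^2/10 .$$
We conclude as in Case 3. ∎

*Proof of Theorem 1.3.* Let $\Xi$ be the exact value of a difference in step 2. Since $J(b')/t\le J(b)/t+|\Xi|+O(P)$, the error in its computed value is
$$O(\omega)\bigl(J(b)/t+P+|\Xi|\bigr).$$
We show by induction over the run that
$$J(b)/t=O\bigl(P(1/\varepsilon+H)\bigr)=O(Pmn/\varepsilon).\tag{5.10}$$
This holds initially. While it holds, the assumption on $u$ makes the evaluation error at most $\beta/32+|\Xi|/8$. Every accepted trial then decreases $\Phi_t$ by at least $\beta/16$, and every trial that decreases it by $3\beta/16$ passes the test. By Lemma 5.3, whenever step 3 is reached,
$$J(b)\le\tau+Pt.\tag{5.11}$$

The parameter $t$ is halved only if $Pt\ge\varepsilon\tau/2$, by (5.3) and the stopping test. Thus $t\ge\varepsilon\tau/(4P)$ throughout. By Lemma 5.2 there are $O(H)$ halvings. Consider
$$\Psi=\frac{J(b)-(1-\varepsilon)\tau}{t}+B(b)-B(b^0).$$
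Initially $\Psi\le2$. An accepted trial decreases $\Psi$ by at least $\beta/16$. By (5.11), a halving increases it by at most $P+\varepsilon\tau/t\le3P$. Hence $\Psi\le O(PH)$.

Since $t\le2J^0$, Lemma 5.2 now gives
$$\frac{J(b)}t\le\frac{4P}\varepsilon+O(PH)+P\log\frac{2RJ(b)}t .$$
This implies (5.10), with a constant that does not depend on the one in the induction hypothesis. The induction is complete.

To bound $\Psi$ from below, put $y=J(b)/J^0$. By (5.3), the numerator in $\Psi$ is nonnegative and $(1-\varepsilon)\tau\le J^0$. Lemma 5.2 gives
$$\Psi\ge\frac{y-1}2-P\log(Ry)\ge-O(PH).$$
There are therefore $O(PH/\beta)=O(n^2\nu^2H)$ accepted trials. Each execution of step 2 examines $O(\nu\log(1/u))$ trials, at $O(n^3+m\nu)$ operations each. This gives the stated cost.

On termination, (5.3), (5.11), and the stopping test give
$$(1-\varepsilon)\tau\le J(b)\le\tau+\varepsilon(1+O(\omega))J(b).$$
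The returned value is $J(b)(1+O(\omega))$. Since $\varepsilon\le1/4$ and $\omega/\varepsilon$ is sufficiently small, it differs from $\tau$ by at most $2\varepsilon\tau$. ∎

## 6. Conclusion

The smallest eigenvalue of a diagonally dominant $M$-tensor has the same worst-case relative condition number, $2n-1$, as that of a matrix. In the absence of underflow and overflow, it can be computed to high relative accuracy with logarithmic precision and polynomial cost, both independent of the entries.

We have not optimized the polynomials in these bounds, and we report no numerical experiments. It remains open whether an iteration as simple as Algorithm 4.1 can have a polynomial bound on its number of steps for all nonsymmetric tensors.
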